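# Monotone loss of eigenvector orthogonality in the diffusion of an initially normal matrix – a link to electrostatics in four dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow the non-hermitian Ornstein–Uhlenbeck process from an arbitrary normal $N\times N$ matrix to the complex Ginibre ensemble. We prove, for every $N$, that the mean sum of the diagonal eigenvector overlaps increases strictly in time, unless the initial matrix is scalar. In particular, it never exceeds its equilibrium value $N(N+1)/2$. The proof treats the quaternionic argument of the generalized Green's function as a point of $\mathbb R^4$. It rests on a monotonicity law of electrostatics, which we establish in all dimensions $n\ge3$: if $f$ is the Newtonian potential of a finite positive charge with compact support, then $\ell^{n/(n-2)}\,\mathrm{Vol}\{f>\ell\}$ is non-increasing in $\ell$. For an arbitrary initial matrix we compute the late-time expansion through second order, and we show that without normality the overlaps can overshoot their equilibrium.

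**SUBJECT AREA**: random matrix theory, potential theory, mathematical physics

## 1. Introduction

In Dyson's Brownian motion of hermitian matrices [1], the eigenvectors remain orthogonal at all times. In the ensemble introduced by Ginibre [2] they are far from orthogonal. Chalker and Mehlig [3] measured this effect by the overlaps
$$O_{ii}=\langle L_i|L_i\rangle\langle R_i|R_i\rangle$$
of bi-orthogonal left and right eigenvectors. These are also the squared condition numbers of the eigenvalues. Their sum equals $N$ for a normal matrix with simple spectrum, whereas its mean in the complex Ginibre ensemble is $N(N+1)/2$.

Blaizot, Grela, Nowak, Tarnowski and Warchoł [4], continuing [5], studied the Ornstein–Uhlenbeck process that connects these two situations. They promoted the regulator of the logarithmic potential to a second complex variable $w$, and obtained the large $N$ overlaps from a Burgers equation in that variable. They also simulated a diffusion started from the normal matrix $\mathrm{diag}(-0.3,0.3)$, and saw $O_{11}$ peak sharply when the eigenvalues came close. This raises a simple question. *When initially separate parts of the spectrum run into each other, can the mean non-orthogonality rise above its equilibrium value? Can it ever decrease?* We show that, for a normal initial matrix, the answer to both questions is no.

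Much has been learned about overlaps since [4]. Stochastic equations for eigenvalues and overlaps were derived in [6, 7, 8], the equilibrium law of $O_{ii}$ was found in [6, 9], and equilibrium space-time correlations were found in [10]. Exact integral formulas for the mean overlap away from equilibrium are due to Grela and Warchoł [7] for normal initial matrices, and to Zhang [11] for non-normal ones. Those formulas were used to extract asymptotics, and they do not display the sign of the time derivative.

The closest inequality known to us is that of Banks, Kulkarni, Mukherjee and Srivastava [12]; see [13] for non-Gaussian noise. For any initial matrix and noise of variance $t$ per entry, it bounds the mean sum of the overlaps of the eigenvalues in a region by $N/(\pi t)$ times the area of the region. Applied to a disc containing the spectrum, it deteriorates when the noise is weak or the spectrum is wide. For normal initial matrices we obtain the sharp bound on the full sum, which depends on neither, together with monotonicity in time.

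In Section 2 we state the main theorem and express the mean overlap as a volume in the four-dimensional space of the variables $(z,w)$. In Section 3 we prove the required property of such volumes. This is the core of the paper, and it involves no random matrices. Section 4 draws the consequences for the diffusion and treats non-normal initial matrices. Section 5 concludes. Two computations are placed in the appendices.

## 2. Diffusion of overlaps in the Ginibre ensemble

Let $N\ge2$ and $a\ge0$, and let the complex matrix $X_\tau$ solve
$$
\mathrm dX_\tau=-aX_\tau\,\mathrm d\tau+N^{-1/2}\,\mathrm d\mathcal B_\tau . \tag{1}
$$
The entries of $\mathcal B$ are independent complex Brownian motions with $\langle|\mathcal B_{ij}(\tau)|^2\rangle=\tau$, and $X_0$ is deterministic. The Lamperti transformation used in [4] gives the equality in law
$$
X_\tau\overset{d}{=}e^{-a\tau}\big(X_0+\sqrt t\,G\big),\qquad t=\frac{e^{2a\tau}-1}{2aN}, \tag{2}
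$$
with $t=\tau/N$ for $a=0$. Here $G$ has independent standard complex Gaussian entries, $\langle|G_{ij}|^2\rangle=1$. The variable $t$ increases from $0$ to $\infty$ with $\tau$, and a scalar factor does not change eigenvectors. We therefore study
$$
T(t)=\Big\langle\sum_{i=1}^N O_{ii}\big(X_0+\sqrt t\,G\big)\Big\rangle ,\qquad t>0. \tag{3}
$$
The ratio $T/N^2$ is the integral over the plane of the eigenvector correlator of [4]. It is also the mean rate of quadratic variation of an eigenvalue, because $\mathrm d\lambda_i\,\mathrm d\bar\lambda_i=O_{ii}\,\mathrm d\tau/N$ [6, 7].

**Theorem 1.** *Let $X_0$ be normal, with $k$ distinct eigenvalues of multiplicities $N_1,\dots,N_k$. If $k\ge2$, then $T$ is strictly increasing on $(0,\infty)$, and*
$$
\lim_{t\to0}T(t)=\sum_{j=1}^k\frac{N_j(N_j+1)}2,\qquad \lim_{t\to\infty}T(t)=\frac{N(N+1)}2 . \tag{4}
$$
*If $k=1$, then $T(t)=N(N+1)/2$ for all $t$.*

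One might hope to get this from Itô's formula. Each $O_{ii}$ is the squared norm of a spectral projector, which is locally holomorphic in the matrix, so its drift is non-negative. But this makes $O_{ii}$ only a *local* submartingale. The drift has the same sign for every $X_0$, and Section 4.3 gives an $X_0$ for which $T$ is not monotone.

We use instead the quaternion $Q$ of [4], regarded as a point $Q=(z,w)\in\mathbb C^2=\mathbb R^4$. The quaternionic determinant of that paper has the initial value $\det B(Q)$, where
$$
B(Q)=(z-X_0)^\dagger(z-X_0)+|w|^2 .
$$
Let $g\in\mathbb C^N$ be a standard complex Gaussian vector. For every $X_0$, normal or not,
$$
T(t)=\frac1{\pi^2t^2}\Big\langle \mathrm{Vol}\big\{Q\in\mathbb R^4:\ g^\dagger B(Q)^{-1}g>1/t\big\}\Big\rangle_g . \tag{5}
$$
This identity is a rearrangement of the partial Schur computation of [9, 11], and it serves here only as a tool. Appendix A proves it.

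Suppose that $X_0$ is normal, with distinct eigenvalues $\zeta_j$ and spectral projectors $\Pi_j$. Then
$$
g^\dagger B(Q)^{-1}g=\sum_{j=1}^k\frac{q_j}{|z-\zeta_j|^2+|w|^2},\qquad q_j=\|\Pi_jg\|^2 . \tag{6}
$$
The inverse square of the distance is the Coulomb potential of $\mathbb R^4$. Hence (5) is the mean volume enclosed by an equipotential surface of point charges $q_j$ placed at $(\zeta_j,0)$. The charges do not depend on time, which only selects the surface.

## 3. Volumes enclosed by equipotential surfaces

Let $n\ge3$, and let $\mu$ be a non-zero finite positive measure on $\mathbb R^n$ with compact support. Put
$$
f(x)=\int\frac{\mathrm d\mu(y)}{|x-y|^{n-2}},\qquad V(\ell)=\mathrm{Vol}\{f>\ell\},\qquad F(\ell)=\ell^{\,p}\,V(\ell),\qquad p=\frac n{n-2}.
$$
For a single point charge, $F$ is constant. We write $\omega_n$ for the volume of the unit ball.

**Theorem 2.** *The function $F$ is non-increasing on $(0,\infty)$, and $F(0+)=\omega_n\,\mu(\mathbb R^n)^p$. If $\mu$ consists of finitely many charges $q_1,\dots,q_k>0$ at distinct points, with $k\geq 2$, then $F$ is strictly decreasing and $F(\infty)=\omega_n\sum_jq_j^{\,p}$.*

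For the equilibrium potential of a conductor, the comparison of $F(1-)$ with $F(0+)$ yields the isocapacitary inequality of Poincaré, Faber and Szegő [14]. The classical proof of that inequality does not give monotonicity. On a surface enclosing all the charge, it combines Gauss's law with the isoperimetric inequality to obtain
$$-\ell V'\ge pV\,\big(F(\ell)/F(0+)\big)^{1/p}.$$
We need $-\ell V'\ge pV$, so the last factor, which is at most one, has to be removed. The monotonicity formulas of Agostiniani and Mazzieri [15] concern a different quantity, namely surface integrals of positive powers of $|\nabla f|$. We have not found Theorem 2 in the literature.

The proof compares $f$ with a second potential, generated by a *uniform* charge filling $\{f>\ell\}$. It borrows three ideas. Steps 1 and 2 follow the pattern of Ros's proof of the Heintze–Karcher inequality [16]. Step 3 uses the matrix inequality behind the Stein–Weiss theorem on gradients of harmonic functions [17], and integrates a divergence outside an equipotential in the manner of [15].

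### 3.1 Point charges

Let $f=\sum_jq_j|x-x_j|^{2-n}$, with $f(x_j)=\infty$. Away from the charges, $f$ is analytic and non-constant. Its level sets $\Sigma_\ell=\{f=\ell\}$ are therefore null sets, and $V$ is continuous. The critical values of $f$ form a semialgebraic subset of $\mathbb R$, which has measure zero by Sard's theorem and is therefore finite. At any other value $\ell>0$, the set $\Sigma_\ell$ is a smooth compact hypersurface, and the coarea formula gives
$$
-V'(\ell)=\int_{\Sigma_\ell}\frac{\mathrm dS}{|\nabla f|}. \tag{7}
$$
It suffices to show $F'(\ell)\le0$ at these regular values.

Fix such an $\ell$, and write $\Omega=\{f>\ell\}$ and $V=V(\ell)$. Let $\phi$ be the solution of $\Delta\phi=\mathbf 1_\Omega$ that vanishes at infinity. It is $C^1$ on $\mathbb R^n$ and smooth off $\Sigma_\ell$. Denote its Hessian matrix by $H$, with Hilbert–Schmidt norm $|H|$, and put $h=|\nabla\phi|^2$. At infinity, $|\nabla\phi|=O(|x|^{1-n})$ and $|H|=O(|x|^{-n})$. We shall bound from both sides the integral
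$$
I=\int_{\Sigma_\ell}h\,|\nabla f|\,\mathrm dS .
$$

*Step 1: the lower bound.* Let $\nu$ be the outer normal of $\Omega$. Gauss's law, the Cauchy–Schwarz inequality and (7) give
$$
V^2=\Big(\int_{\Sigma_\ell}\partial_\nu\phi\,\mathrm dS\Big)^2\le\Big(\int_{\Sigma_\ell}|\nabla\phi|\,\mathrm dS\Big)^2\le -V'(\ell)\,I . \tag{8}
$$

*Step 2: the Hessian outside $\Omega$.* By Plancherel's theorem,
$$\int_{\mathbb R^n}|H|^2=\int_{\mathbb R^n}(\Delta\phi)^2=V.$$
Inside $\Omega$ we have $\mathrm{Tr}\,H=1$, so $|H|^2=\frac1n+|H-\frac1n\mathbf 1|^2$. Consequently
$$
\int_{\{f<\ell\}}|H|^2=\frac{n-1}n\,(V-K),\qquad K=\frac n{n-1}\int_\Omega\Big|H-\frac1n\mathbf 1\Big|^2\ge0 . \tag{9}
$$

*Step 3: the upper bound.* In $\{f<\ell\}$, both $f$ and $\phi$ are harmonic. We claim that $hf^{-p}$ is subharmonic there. Put $b=\nabla f/f$. Using $\nabla h=2H\nabla\phi$, $\Delta h=2|H|^2$ and $\Delta f=0$, we find
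$$
f^{p}\,\Delta(hf^{-p})=2|H|^2-4p\;b\cdot H\nabla\phi+p(p+1)\,|b|^2|\nabla\phi|^2 .
$$
Every eigenvalue $\eta$ of the traceless symmetric matrix $H$ is minus the sum of the others. Hence $\eta^2\le(n-1)(|H|^2-\eta^2)$, that is, $|\eta|\le\theta|H|$ with $\theta^2=(n-1)/n$. Our exponent satisfies exactly
$$
p+1=2p\,\theta^2 . \tag{10}
$$
It follows that
$$
f^{p}\,\Delta(hf^{-p})\ge2\big(|H|-p\,\theta\,|b|\,|\nabla\phi|\big)^2\ge0 ,
$$
as claimed.

Now consider the vector field
$$
J=f\,\nabla(hf^{-p})-hf^{-p}\,\nabla f=f^{1-p}\,\nabla h-(p+1)\,hf^{-p}\,\nabla f .
$$
It satisfies $\mathrm{div}\,J=f\Delta(hf^{-p})\ge0$. At infinity we have $f^{1-p}=O(|x|^2)$, $|b|=O(|x|^{-1})$, $h=O(|x|^{2-2n})$ and $|\nabla h|=O(|x|^{1-2n})$. Thus $|J|=O(|x|^{3-2n})$, and the fluxes of $J$ and $\nabla h$ through large spheres tend to zero.

Take a regular value $s<\ell$. Apply the divergence theorem, first to $J$ and then to $\nabla h$, on the set $\{f<s\}$, whose outer normal is $\nabla f/|\nabla f|$. This gives
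$$
(p+1)\int_{\Sigma_s}h\,|\nabla f|\,\mathrm dS\le s\int_{\Sigma_s}\nabla h\cdot\frac{\nabla f}{|\nabla f|}\,\mathrm dS=2s\int_{\{f<s\}}|H|^2 .
$$
Let $s\uparrow\ell$. Since $h$ is continuous and $\ell$ is regular, the integral on the left tends to $I$. By (9) and (10),
$$
I\le\frac\ell p\,(V-K). \tag{11}
$$

Combining (8) and (11), we arrive at
$$
pV^2\le-\ell V'(\ell)\,(V-K). \tag{12}
$$
Since $K\ge0$, this implies $-\ell V'\ge pV$, which is the inequality $F'(\ell)\le0$.

### 3.2 The case of equality

Suppose that $F'(\ell)=0$ at a regular value. Then (12) forces $K=0$, and both inequalities in (8) are equalities.

Since $K=0$, on each of the finitely many components $\Omega_i$ of $\Omega$ we have $\nabla\phi=(x-c_i)/n$ for some point $c_i$. By the first equality in (8), $x-c_i$ is a non-negative multiple of $\nu$ on $\partial\Omega_i$. Every component of $\partial\Omega_i$ is therefore a sphere centred at $c_i$, with $\nu$ pointing away from $c_i$. Hence $\Omega_i$ is a ball centred at $c_i$.

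The uniform charge in this ball already produces the field $(x-c_i)/n$ inside it. The potential of all the other balls must then be constant on $\Omega_i$. By Newton's theorem, it coincides there with the potential of point charges of one sign at their centres. Such a potential is analytic and non-constant, so it cannot be constant on an open set. Thus there are no other balls.

Outside the single ball $\Omega$, uniqueness for the exterior Dirichlet problem gives $f=\mathrm{const}\cdot|x-c_1|^{2-n}$. By analytic continuation, $k=1$. For $k\ge2$ we conclude that $F'<0$ at all regular values, so $F$ is strictly decreasing.

### 3.3 General charges and limiting values

For general $\mu$, construct finitely supported measures $\mu_i$ by moving every portion of the charge by at most $1/i$. Translations are continuous in $L^1_{\rm loc}$, so the potentials $f_i$ converge to $f$ in $L^1_{\rm loc}$. For fixed $\ell$, all the sets $\{f_i>\ell\}$ lie in one ball. Hence $F_i(\ell)\to F(\ell)$ whenever $\{f=\ell\}$ is a null set, which excludes at most countably many $\ell$. Since $F$ is right-continuous, it is non-increasing everywhere.

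If $\mu$ is supported in $|x|\le R$, then for small $\ell$ the set $\{f>\ell\}$ lies between the centred balls of radii $(\mu(\mathbb R^n)/\ell)^{1/(n-2)}\pm R$. This gives $F(0+)$.

For point charges and large $\ell$, the set $\{f>\ell\}$ lies in small disjoint neighbourhoods of the $x_j$, where $f=q_j|x-x_j|^{2-n}+O(1)$. This gives $F(\infty)$ and completes the proof of Theorem 2. ∎

## 4. Approach to equilibrium

### 4.1 Normal initial matrices

We now prove Theorem 1. Take $n=4$, so that $p=2$ and $\omega_4=\pi^2/2$. Let $F_q$ be the function of Theorem 2 for the potential (6). The power of $t$ in (5) matches the exponent $p$, and
$$
T(t)=\pi^{-2}\,\big\langle F_q(1/t)\big\rangle . \tag{13}
$$
For $k\ge2$ and almost every $g$, the quantity $\pi^{-2}F_q(1/t)$ increases strictly with $t$, from $\frac12\sum_jq_j^2$ to $\frac12(\sum_jq_j)^2$. For $k=1$ it is constant.

The variables $q_j$ and $\sum_jq_j$ have gamma laws of shapes $N_j$ and $N$. Their second moments are $N_j(N_j+1)$ and $N(N+1)$. Averaging gives strict monotonicity, and dominated convergence gives (4). ∎

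By conditioning, monotonicity and the bound $T\le N(N+1)/2$ also hold for any random normal $X_0$ independent of the noise. This covers, for instance, the passage from the Gaussian Unitary Ensemble to the Ginibre ensemble under (1).

### 4.2 Macroscopic limit

The solution of the inviscid Burgers equation of [4, 5] has the same property. Let the initial matrix be normal, with a compactly supported limiting spectral distribution $\mu$, and put $\tau'=Nt$. The method of characteristics gives the correlator $O(z,\tau')=r^2/(\pi\tau'^2)$, where $r>0$ solves
$$
\int\frac{\mathrm d\mu(\zeta)}{|z-\zeta|^2+r^2}=\frac1{\tau'},
$$
and $r=0$ if there is no solution.

The number $\pi r^2$ is the area of the section of $\{f>1/\tau'\}\subset\mathbb R^4$ above $z$. Therefore
$$\int O(z,\tau')\,\mathrm d^2z=\pi^{-2}F(1/\tau').$$
By Theorem 2, this integral is non-decreasing in $\tau'$ and tends to $1/2$. This remains true through every merger of spectral islands and every closing of a hole.

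### 4.3 Non-normal initial matrices

For general $X_0$, the function $g^\dagger B^{-1}g$ need not be harmonic. To describe what remains true, put $A=X_0-N^{-1}\mathrm{Tr}X_0$ and
$$
\alpha=\mathrm{Tr}\,A^\dagger A,\qquad \beta=\mathrm{Tr}\,(A^\dagger A)^2,\qquad \delta=|\mathrm{Tr}\,A^2|^2,\qquad \kappa=\mathrm{Tr}\,[A,A^\dagger]^2 .
$$

**Theorem 3.** *(i) If $X_0=S\Lambda S^{-1}$ with $\Lambda$ diagonal, then for all $t>0$*
$$
T(t)\le\|S\|^4\|S^{-1}\|^4\,\frac{N(N+1)}2 .
$$
*(ii) For every fixed $X_0$, as $t\to\infty$,*
$$
T(t)=\frac{N(N+1)}2-\frac{c(A)}{t^2}+O(t^{-3}), \tag{14}
$$
*where*
$$
c(A)=\frac1{12}\int_0^1y^{N-1}\Big\{(1-y)\big[6\beta y^2+2\alpha^2(1-y+y^2)+\delta(1+y)^2\big]-\kappa\,(1+y+y^2-2y^3)\Big\}\mathrm dy . \tag{15}
$$

To prove (i), let $B_\Lambda$ be the matrix $B$ built from $\Lambda$. For any vector $x$,
$$
x^\dagger S^\dagger BSx=\|S(z-\Lambda)x\|^2+|w|^2\|Sx\|^2\ge\|S^{-1}\|^{-2}\,x^\dagger B_\Lambda x .
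$$
Hence $B^{-1}\le\|S^{-1}\|^2\,SB_\Lambda^{-1}S^\dagger$. So $g^\dagger B^{-1}g$ is dominated by a Coulomb potential of total charge at most $\|S\|^2\|S^{-1}\|^2\|g\|^2$. Now apply (5) and $F\le F(0+)$. Part (ii) is proved in Appendix B.

There is no $1/t$ term in (14). For a normal, non-scalar $X_0$ we have $\kappa=0$ and $c(A)>0$. When $a>0$, the overlap then relaxes as $e^{-4a\tau}$, at twice the rate that governs $\langle\mathrm{Tr}X^\dagger X\rangle$. For example, a normal $2\times2$ matrix with eigenvalues at distance $d$ gives $c=d^4/60$. In the setting of the simulation in [4], $\langle O_{11}\rangle=T/2$ thus rises steadily from $1$ to $3/2$, in spite of the peaks on individual trajectories.

The commutator enters (15) with the opposite sign, and it can dominate. Take
$$
X_0=\begin{pmatrix}1&1\\0&-1\end{pmatrix},\qquad \alpha=3,\quad\beta=7,\quad\delta=4,\quad\kappa=10 .
$$
Its own overlaps sum to $5/2$, while (15) gives
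$$
T(t)=3+\frac1{15\,t^2}+O(t^{-3}).
$$
The mean overlap starts below its equilibrium value $3$, exceeds it, and returns from above. Normality therefore cannot be dropped from Theorem 1, either for the monotonicity or for the bound.

## 5. Conclusions

We have proven that, under the diffusion (1), an orthogonal eigenbasis loses its orthogonality monotonically in the mean, for every matrix size and every initial spectrum. The mechanism becomes visible once the variable $w$ of [4] is counted as two further dimensions of space. Table 1 summarizes the correspondence.

| Diffusion from a normal matrix | Electrostatics in $\mathbb R^4$ |
|---|---|
| Initial eigenvalue of multiplicity $N_j$ | Point charge with gamma law of shape $N_j$ |
| Noise variance $t$ | Equipotential at level $1/t$ |
| Mean sum of overlaps | Mean enclosed volume divided by $\pi^2t^2$ |
| Ginibre equilibrium | Ball |
| No overshoot | Isocapacitary inequality |
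| Monotone relaxation | Theorem 2 |

*Table 1. Links between eigenvector overlaps and electrostatics.*

We leave two problems open. One is to characterize the non-normal initial matrices for which $T$ is increasing; by Theorem 3, the condition $c(A)\ge0$ is necessary. The other is to decide whether, for normal $X_0$, the whole distribution of $\sum_iO_{ii}$ increases stochastically in time.

## Appendix A

Here we prove (5). Under $X_0\to X_0/\sqrt t$ and $Q\to Q/\sqrt t$, both sides reduce to the case $t=1$.

For a unit vector $v$, choose measurably an $N\times(N-1)$ matrix $W$ such that $U=(v,W)$ is unitary. A matrix with $Xv=zv$ has the form
$$
X=U\begin{pmatrix}z&b^\dagger\\0&X'\end{pmatrix}U^\dagger .
$$
The Jacobian of this partial Schur decomposition is known ([9]; see also [11, Section 3]). For measurable $\Psi\ge0$,
$$
\int\sum_i\Psi(X,\lambda_i)\,\mathrm dX=\frac{\pi^{N-1}}{(N-1)!}\int\Psi(X,z)\,|\det(X'-z)|^2\,\mathrm d^2z\,\mathrm d\sigma(v)\,\mathrm db\,\mathrm dX' ,
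$$
where $\sigma$ is the uniform probability on the unit sphere and the other measures are Lebesgue measures.

In the basis $U$, the right eigenvector at $z$ is $e_1$ and the left one is $(1,\ b^\dagger(z-X')^{-1})$. The corresponding overlap $O$ therefore satisfies
$$
O\,|\det(X'-z)|^2=\det\big[(X'-z)^\dagger(X'-z)+bb^\dagger\big]=\det Z^\dagger Z,\qquad Z=(X-z)W .
$$
Put $M=(z-X_0)^\dagger(z-X_0)$. The density of $X_0+G$ at $X$ equals
$$\pi^{-N^2}\exp\big(-v^\dagger Mv-|Z-(X_0-z)W|^2\big).$$
Thus
$$
T(1)=\frac1{\pi\,(N-1)!}\int\mathrm d^2z\int\mathrm d\sigma(v)\;e^{-v^\dagger Mv}\,\big\langle\det Z^\dagger Z\big\rangle , \tag{A.1}
$$
where $Z$ is $(X_0-z)W$ plus a standard Gaussian $N\times(N-1)$ matrix.

To compute the average, let $\sigma_j^2$ be the eigenvalues of $W^\dagger MW$. By unitary invariance, we may take the columns of $Z$ to be $\sigma_je_j+g_j$, with independent standard Gaussian vectors $g_j$. The determinant is the squared norm of their exterior product. Expand this product according to the set $\mathcal J$ of columns in which $g_j$ is chosen.

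Different sets give orthogonal terms in the mean, by the symmetries $g_j\to-g_j$. If $|\mathcal J|=m$, the chosen Gaussian vectors are projected onto a space of dimension $m+1$, where their mean Gram determinant is $(m+1)!$. Hence
$$
\big\langle\det Z^\dagger Z\big\rangle=\sum_{\mathcal J}(|\mathcal J|+1)!\prod_{j\notin\mathcal J}\sigma_j^2=\int_0^\infty u\,e^{-u}\det\big[W^\dagger(M+u)W\big]\,\mathrm du . \tag{A.2}
$$
By Cramer's rule, the last determinant equals $\det(M+u)\;v^\dagger(M+u)^{-1}v$.

Now let $P(u)=\mathrm{Prob}\big(g^\dagger(M+u)^{-1}g>1\big)$ for $u>0$. The vector $x=(M+u)^{-1/2}g$ has density $\pi^{-N}\det(M+u)\,e^{-x^\dagger(M+u)x}$, and it moves with velocity $\mathrm dx/\mathrm du=-\frac12(M+u)^{-1}x$. The derivative $-P'(u)$ is the flux of probability into the unit ball, whose boundary has area $2\pi^N/(N-1)!$. So
$$
-P'(u)=\frac{e^{-u}\det(M+u)}{(N-1)!}\int\mathrm d\sigma(v)\;e^{-v^\dagger Mv}\;v^\dagger(M+u)^{-1}v . \tag{A.3}
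$$
Comparing (A.1)–(A.3), and using $P(\infty)=0$ and Tonelli's theorem, we obtain
$$
T(1)=\frac1\pi\int\mathrm d^2z\int_0^\infty u\,\big(-P'(u)\big)\,\mathrm du=\frac1\pi\int\mathrm d^2z\int_0^\infty P(u)\,\mathrm du=\frac1{\pi^2}\int P(|w|^2)\,\mathrm d^2z\,\mathrm d^2w .
$$
This is (5). ∎

## Appendix B

Here we prove Theorem 3(ii). Scalar shifts do not change overlaps, so we replace $X_0$ by $A$. Put $\epsilon=t^{-1/2}$, $s=|z|^2+|w|^2$ and $C=\bar zA+zA^\dagger$. By (5), applied to $\epsilon A$ at time one,
$$
T(t)=\frac1{\pi^2}\int P\,\mathrm d^4Q,\qquad P=\mathrm{Prob}(g^\dagger B^{-1}g>1),
$$
where now $B=s+E$ with $E=-\epsilon C+\epsilon^2A^\dagger A$.

The Laplace transform of $g^\dagger B^{-1}g$ is $\det B/\det(\xi+B)$. Inverting it gives
$$
1-P=\frac1{2\pi i}\oint\frac{e^\xi}\xi\,\frac{\det B}{\det(\xi+B)}\,\mathrm d\xi , \tag{B.1}
$$
with a contour enclosing all poles. This defines $P$ as an entire function of $\epsilon$.

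The pole at $\xi=0$ contributes $1$. For complex $|\epsilon|\le1$ and large $s$ we have $\|E\|=O(\sqrt s)$, so the other poles can be enclosed by the circle $|\xi+s|=s/2$. It follows that $P=O(e^{-s/2})$, uniformly in $|\epsilon|\le 1$. Hence $T$ is analytic in $\epsilon$ and may be expanded under the integral. It is even in $\epsilon$, by the substitution $z\to-z$.

With $y=s/(s+\xi)$, the expansion of the integrand is generated by
$$
\frac{\det B}{\det(\xi+B)}=y^N\exp\sum_{m\ge1}\frac{(-1)^{m-1}}{m\,s^m}\,(1-y^m)\,\mathrm{Tr}\,E^m . \tag{B.2}
$$
On a sphere of fixed $s$, the ratio $|z|^2/s$ is uniform on $[0,1]$, and the phase of $z$ is uniform and independent of it. Put $\gamma=\mathrm{Tr}\,A^{\dagger2}A^2=\beta-\kappa/2$. The spherical averages we need are
$$
\overline{\mathrm{Tr}\,C^2}=s\alpha,\qquad \overline{\mathrm{Tr}\,C^2A^\dagger A}=\frac s2(\beta+\gamma),
$$
$$
\overline{\mathrm{Tr}\,C^4}=\frac{s^2}3(2\beta+4\gamma),\qquad \overline{(\mathrm{Tr}\,C^2)^2}=\frac{s^2}3(4\alpha^2+2\delta).
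$$
Since $\mathrm{Tr}\,C=0$, the spherical average of (B.2) is
$$
y^N\Big[1+\frac{\epsilon^2\alpha}{2s}(1-y)^2+\frac{\epsilon^4}{s^2}\,\mathcal R(y)+O(\epsilon^6)\Big],
$$
where
$$
\mathcal R(y)=-\frac\beta2(1-y^2)+\frac{\beta+\gamma}2(1-y^3)-\frac{\beta+2\gamma}6(1-y^4)+\frac{(1-y)^2}{12}\big[2\alpha^2(1-y+y^2)+\delta(1+y)^2\big].
$$

The contour integral (B.1) turns $y^{N+m}$ into $P_m(s)=\mathrm{Prob}(\Gamma_{N+m}\le s)$, where $\Gamma_j$ is a gamma variable of shape $j$. The radial part of $\pi^{-2}\mathrm d^4Q$ is $s\,\mathrm ds$. The remaining integrals are
$$
\int_0^\infty(P_0-P_m)\,\mathrm ds=m
$$
and
$$
\int_0^\infty(P_0-P_m)\,\frac{\mathrm ds}s=\langle\ln\Gamma_{N+m}\rangle-\langle\ln\Gamma_N\rangle=\int_0^1y^{N-1}\,\frac{1-y^m}{1-y}\,\mathrm dy .
$$

The constant term of $T$ is $\int_0^\infty s(1-P_0)\,\mathrm ds=N(N+1)/2$. The $\epsilon^2$ term vanishes by the first integral, because $(1-y)^2=2(1-y)-(1-y^2)$. Since $\mathcal R(1)=0$, the second integral shows that the $\epsilon^4$ term is
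$$
-\epsilon^4\int_0^1y^{N-1}\,\frac{\mathcal R(y)}{1-y}\,\mathrm dy .
$$
Finally, substituting $\gamma=\beta-\kappa/2$ turns the first three terms of $\mathcal R$ into
$$
\frac\beta2\,y^2(1-y)^2-\frac\kappa{12}(1-y)(1+y+y^2-2y^3).
$$
This gives (14) and (15). ∎
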